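# A converse of the covering theorem for alignment kernels of moderate growth and its application

Claude

*Autonomous unpublished manuscript*

## Abstract

The covering technique proves that the soft minimum of the Levenshtein distance yields a positive definite kernel, although alignments are not transitive. We ask for which other structures such a kernel is positive definite, and whether it can be so when the technique fails. We treat every class of finite structures closed under deletion of points, with a weight on the common superstructure of each alignment. Assume that the local kernel is positive definite and non-degenerate, and that the structures on $n$ given points have total weight at most $C^{n+1}(n!)^2$. We prove that the alignment kernel is positive definite if and only if padding with empty columns resolves it. Equivalently, the rescaled weights are the expected numbers of embeddings into a random finite structure. The exponent $2$ cannot be increased. For positive weights of total at most $C^{n+1}n!$, we obtain the exact critical temperature from generating functions. We also settle the unweighted problem for all hereditary graph classes closed under disjoint union, over at least four letters and with no growth condition. Only the class of all graphs and the classes of disjoint unions of cliques give a positive definite kernel, and they do so at every temperature.

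**Keywords:** kernel, discrete structure, alignment, moment problem

## 1. Introduction

A mapping kernel compares two objects by adding up the similarities of selected pairs of their parts:

$$K(x,y)=\sum_{(x',y')\in M_{x,y}}\kappa(x',y').$$

The family $\{M_{x,y}\}$ is called a *mapping system*. It is *transitive* when $(x',y')\in M_{x,y}$ implies $(y',x')\in M_{y,x}$, and $(x',y')\in M_{x,y}$ and $(y',z')\in M_{y,z}$ imply $(x',z')\in M_{x,z}$. As usual, a kernel is *positive definite* when its Gram matrices are positive semidefinite.

We first recall the two basic theorems. The first extends the convolution theorem of Haussler (1999).

**Theorem 1 (Shin and Kuboyama (2008))** *A system of finite sets $M_{x,y}$ gives a positive definite $K$ for every positive definite $\kappa$ if and only if it is transitive.*

Alignments are not transitive, because the composite of two alignments can contain columns made of two gaps. Shin (2011) removed this obstacle by passing to an infinite system.

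**Theorem 2 (Covering theorem, Shin (2011))** *Let $\{\overline M_{x,y}\}$ be a transitive system of countable sets, let $\varphi_{x,y}:\overline M_{x,y}\to M_{x,y}$ be surjections, and let $\overline\kappa$ be positive definite. If the sum of $\overline\kappa$ over each fiber $\varphi_{x,y}^{-1}(x',y')$ converges absolutely to $\kappa(x',y')$, then $K$ is positive definite.*

By padding string alignments with arbitrarily many empty columns, Shin showed that $\sum_\alpha e^{-\gamma\,\mathsf{cost}(\alpha)}$ is positive definite at every temperature $1/\gamma$. The same device recovers the sufficient condition of Cuturi et al. (2007) for the global alignment kernel. Shin (2014) gave further sufficient conditions, and Tanaka (2026) proved that the condition of Cuturi et al. is necessary for their kernel.

Shin (2011) closes by proposing a search for other positive definite kernels over non-transitive systems. Alignments provide a candidate for trees, permutations, graphs, and every other type of data from which points can be deleted. Theorem 2, however, says nothing about a candidate for which no covering is found.

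This paper gives a necessary and sufficient condition. For non-degenerate local kernels and weights of moderate growth, an alignment kernel is positive definite only when padding proves it (Theorem 6). The exponent in the growth condition is optimal (Theorem 7). Under a stronger growth condition, positive definiteness is decided by the real zeros and singularities of explicit generating functions (Theorem 11). The soft minimum turns out to be valid at every temperature for cyclic strings, phylogenetic trees and permutations, while strings with blocks of bounded length have a finite critical temperature.

Classes of graphs can grow too fast for Theorem 6, and we treat them by a combinatorial argument (Theorem 14). Over at least four letters, if a hereditary class is closed under disjoint union and contains a path on three vertices, then positive definiteness at a single temperature forces it to contain every graph.

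Several ideas come from other fields. Reading a sum over gluings as a quadratic form is the method of reflection positivity (Lovász and Szegedy, 2006; Razborov, 2007). The closest precedent for Theorem 6 is due to Berezansky et al. (1999). For configurations of points in a manifold, they derive a point process from a positivity condition of this kind, under hypotheses that include the analogue of growth $C^nn!$. Sawin and Wood (2022) characterize the moments of random objects in a category, including embedding counts, by the signs of alternating sums that are assumed to converge absolutely. Our hypothesis is instead the positive definiteness of one kernel, and we cover cases, such as permutations, in which those sums diverge at every temperature. Theorem 11 parallels the link between Shearer's bound and the zeros of independence polynomials (Scott and Sokal, 2005).

## 2. Alignment kernels over hereditary classes

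This section defines the kernels and states the main theorem, which is proved in Section 3.

### 2.1. Structures, alignments and padding

A *hereditary class* $\mathcal C$ assigns to each finite set $V$ a finite set $\mathcal C[V]$ of structures with point set $V$. Structures can be transported along bijections and restricted to subsets, in a compatible way. Formally, $\mathcal C$ is a contravariant functor on finite sets and injections. We assume that there is exactly one empty structure. Linear orders, permutations, and graph classes closed under induced subgraphs are examples.

An *embedding* $f:x\to z$ is an isomorphism of $x$ onto a restriction of $z$. We write $e(x,z)$ for the number of embeddings, $|z|$ for the number of points, and $\mathcal Z$ for a set of representatives of the isomorphism classes.

An *alignment* of $x$ and $y$ is a triple $(z,f,g)$, where $z$ belongs to $\mathcal C$ and the images of the embeddings $f:x\to z$ and $g:y\to z$ cover $z$. Two alignments are identified when an isomorphism of the superstructures carries one pair of embeddings to the other. Let $M_{x,y}$ be the finite set of alignments. For linear orders these are the usual two-row tables, and the points of $z$ are the columns.

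A data object is a structure whose points carry letters from an alphabet $\Sigma$. For a point $p$ of $z$, let $f[p]$ be the letter at $f^{-1}(p)$, or the gap symbol $-$ if $p$ is outside the image of $f$.

**Definition 3** *Let $\lambda$ be a positive definite kernel on $\Sigma\cup\{-\}$, and let $w\ge0$ be an isomorphism-invariant weight on $\mathcal C$. The* alignment kernel *is*

$$K(x,y)=\sum_{(z,f,g)\in M_{x,y}}w(z)\prod_{p\in z}\lambda(f[p],g[p]).\tag{1}$$

*The* soft minimum kernel *$K_\gamma$, for $\gamma>0$, is the case $w\equiv1$ and $\lambda(a,b)=e^{-\gamma(1-\delta_{a,b})}$.*

Write $\lambda(a,b)=\langle v_a,v_b\rangle$ in a real Hilbert space. Let $H$ be the closed span of $\{v_a\mid a\in\Sigma\}$, and let $o$ be the orthogonal projection of $v_-$ onto $H$.

**Definition 4** *The* gap intensity *of $\lambda$ is $\tau=\|o\|^2$. We call $\lambda$* non-degenerate *if $\tau>0$ and $\dim H\ge2$.*

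The value $\lambda(-,-)$ does not occur in (1), and $\tau$ is the least value that can be assigned to it without losing positive definiteness of $\lambda$. For $K_\gamma$ over $q$ letters, with $t=e^{-\gamma}$, we have

$$\dim H=q,\qquad \tau=\frac{qt^2}{1+(q-1)t},$$

and $\tau=t$ for an infinite alphabet. In either case $\tau$ runs through $(0,1)$ as $\gamma$ runs through $(0,\infty)$.

The *padded* mapping system drops the requirement that the images cover the superstructure:

$$\overline M_{x,y}=\{((Z,f),(Z,g))\mid Z\in\mathcal Z,\ f:x\to Z,\ g:y\to Z\}.$$

It is countable and transitive. Restricting $Z$ to the union of the images maps it onto $M_{x,y}$. The fiber over $(z,f,g)$ consists of the pairs $((Z,hf),(Z,hg))$, one for each $Z\in\mathcal Z$ and each embedding $h:z\to Z$.

**Definition 5** *The kernel $K$ is* resolvable by padding *if the hypothesis of Theorem 2 holds for this covering and a kernel*

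$$\overline\kappa((Z,f),(Z',g))=\delta_{Z,Z'}\,\nu(Z)\prod_{p\in Z}\overline\lambda(f[p],g[p]),$$

*where $\nu\ge0$, and $\overline\lambda$ is positive definite and agrees with $\lambda$ except possibly at $(-,-)$.*

For strings, this is the construction of Shin (2011).

### 2.2. Main theorem

Let $W_n$ be the sum of $w(z)$ over all structures $z$ on $\{1,\dots,n\}$. We say that $w$ has *moderate growth* if $W_n\le C^{n+1}(n!)^2$ for some $C$ and all $n$. The weight $w\equiv1$ has moderate growth for strings, trees, planar graphs and permutations.

**Theorem 6** *Let $\lambda$ be non-degenerate and let $w$ have moderate growth. The following conditions are equivalent.*

1. *$K$ is positive definite.*
2. *There is $\mu:\mathcal Z\to[0,\infty)$ such that, for every structure $z$,*
$$\tau^{|z|}w(z)=\sum_{Z\in\mathcal Z}\mu(Z)\,e(z,Z).\tag{2}$$
3. *$K$ is resolvable by padding.*

*The function $\mu$ is then unique. The implications $2\Leftrightarrow3\Rightarrow1$ require only $\tau>0$.*

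When $w(\emptyset)=1$, the function $\mu$ is the distribution of a random finite structure. Notice that $\lambda$ enters condition 2 only through the number $\tau$.

The next theorem, proved in Appendix A, shows that the growth condition is needed.

**Theorem 7** *Fix $\lambda$ with $\tau>0$.*

*(a) For each $\theta>2$, there are a class and a weight with $W_n\le C^{n+1}(n!)^\theta$ for which $K$ is positive definite but not resolvable by padding.*

*(b) There is a class for which the kernel with $w\equiv1$ is positive definite but not resolvable by padding.*

We shall use *thinning*. If each point of a structure distributed according to $\mu$ is kept independently with probability $p$, the right side of (2) is multiplied by $p^{|z|}$. Thus, if (2) is solvable for one value of $\tau$, it is solvable for all smaller values.

**Corollary 8** *Suppose that $|\Sigma|\ge2$ and that $w\equiv1$ has moderate growth. Then $K_\gamma$ is positive definite for all $\gamma>0$ if and only if some random structure $Z$ in $\mathcal C$ satisfies $\mathbb E\,e(z,Z)=1$ for every $z$ in $\mathcal C$.*

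**Proof** Sufficiency follows from thinning and Theorem 6. For necessity, Theorem 6 solves (2) with left side $T^{|z|}$ for every $T\in(0,1)$. Fix a non-degenerate $\lambda$ with $\tau=1$. Its kernel with weight $T^{|z|}$ is then positive definite. So is the limit as $T\to1$, and we apply Theorem 6 to that limit. ■

## 3. A proof of Theorem 6

Replacing $\lambda$ by $\lambda/\tau$ and $w(z)$ by $\tau^{|z|}w(z)$ changes neither $K$, nor the hypotheses, nor the three conditions. In this section we therefore assume $\tau=1$.

### 3.1. 2 and 3 are equivalent and imply 1

Put $T=\overline\lambda(-,-)$. The kernel $\overline\lambda$ is positive definite exactly when $T\ge1$. The sum of $\overline\kappa$ over the fiber of $(z,f,g)$ is

$$\Big(\sum_Z\nu(Z)\,T^{|Z|-|z|}e(z,Z)\Big)\prod_{p\in z}\lambda(f[p],g[p]).$$

Hence 2 implies 3, with $T=1$ and $\nu=\mu$.

Conversely, assume 3. Take the identity alignment of $z$, with every point carrying a letter $a$ such that $\lambda(a,a)>0$. We obtain $T^{|z|}w(z)=\sum_Z\nu(Z)T^{|Z|}e(z,Z)$, and thinning gives 2.

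Finally, 3 implies 1 by Theorem 2.

### 3.2. 1 implies 2

We attach a one-dimensional moment problem to each structure and assemble $\mu$ from the solutions. The first lemma is a form of Hardy's classical uniqueness criterion.

**Lemma 9** *Let $m$ be a signed measure on $[0,\infty)$ with $\int e^{\varepsilon\sqrt s}\,d|m|<\infty$ for some $\varepsilon>0$. If $\int p^2\,dm\ge0$ for every real polynomial $p$, then $m\ge0$. In particular, if all moments of $m$ vanish, then $m=0$.*

**Proof** Let $h\in L^2(|m|)$ be orthogonal to the polynomials. Transport $h\,d|m|$ to the real line by $s\mapsto\sqrt s$ and by $s\mapsto-\sqrt s$, and add the results. This signed measure has vanishing moments. Its total variation has a finite exponential moment, by the Cauchy–Schwarz inequality. Its Fourier transform is therefore analytic in a strip and identically zero, so $h=0$.

Thus polynomials are dense in $L^2(|m|)$. Approximating the indicator of a Borel set $S$ gives $m(S)\ge0$. For the last assertion, apply this to $m$ and $-m$. ■

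An *extension* of $z$ is a structure that contains $z$ as a restriction. For extensions $x$ and $y$, an *alignment over $z$* is an alignment $(u,f,g)$ in which $f$ and $g$ agree on $z$. Put

$$A_z(x,y)=\sum_{(u,f,g)\text{ over }z}w(u).$$

We extend $A_z$ bilinearly to formal combinations of extensions, identifying extensions that are isomorphic by a map fixing $z$ pointwise. The automorphisms of $z$ act on these combinations.

**Lemma 10** *Assume that $K$ is positive definite, with no growth condition. Color the points of $z$ with at most $\dim H-1$ colors. Then $A_z(\xi,\xi)\ge0$ for every combination $\xi$ that is invariant under the color-preserving automorphisms of $z$.*

**Proof** For fixed structures, (1) is a continuous multilinear function of the vectors $v_a$ attached to their points, with a gap acting as the vector $o$. Hence $K$ stays positive definite when arbitrary vectors of $H$ are allowed as letters.

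Choose orthonormal vectors in $H$ orthogonal to $o$, one for each color. In every extension, give each point of $z$ the vector of its color, and give the other points the vector $o$. An alignment $(u,f,g)$ now contributes $w(u)$ if it matches the two copies of $z$ by a color-preserving automorphism, and contributes zero otherwise. If $\mathcal G$ is the group of these automorphisms, then $K(x,y)=\sum_{\sigma\in\mathcal G}A_z(x,\sigma y)$. Therefore $K(\xi,\xi)=|\mathcal G|\,A_z(\xi,\xi)$. ■

Let $E_j(z)$ be the set of extensions of $z$ by $j$ given new points, and put $w_j(z)=\sum_{x\in E_j(z)}w(x)$. Write $(s)_j=s(s-1)\cdots(s-j+1)$. An embedding of $z$ into $Z$, together with distinct images for the new points outside the image of $z$, determines a member of $E_j(z)$ and an embedding of it. Hence

$$\sum_{x\in E_j(z)}e(x,Z)=(|Z|-|z|)_j\,e(z,Z).\tag{3}$$

In particular, for $|Z|=|z|+j$,

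$$\#\{x\in E_j(z)\mid x\cong Z\}=\frac{j!\,e(z,Z)}{|\mathrm{Aut}\,Z|}.\tag{4}$$

Now assume condition 1. Define a linear functional $L_z$ on real polynomials in $s$ by $L_z((s)_j)=w_j(z)$.

*Positivity.* The combination $\xi_j=\sum_{x\in E_j(z)}x$ is invariant under $\mathrm{Aut}\,z$. To choose $x\in E_i(z)$, $y\in E_j(z)$ and an alignment over $z$ is to choose a partial matching between the new points, and then an extension of $z$ by the merged set of new points. Thus

$$A_z(\xi_i,\xi_j)=\sum_r\binom ir\binom jr r!\,w_{i+j-r}(z)=L_z\big((s)_i(s)_j\big),$$

by the product formula for falling factorials. Lemma 10, with one color, gives $L_z(p^2)\ge0$ for every polynomial $p$.

We also have

$$L_z\big((s)_j\,p(s)\big)=\sum_{x\in E_j(z)}L_x\big(p(s+j)\big),\tag{5}$$

because both sides equal $w_{i+j}(z)$ when $p(s)=(s-j)_i$. Consequently

$$L_z\big((s)_j\,p(s)^2\big)\ge0\qquad(j\ge0).\tag{6}$$

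Stieltjes' theorem states that a functional that is nonnegative on all $p^2$ and $sp^2$ is integration against a positive measure on $[0,\infty)$ (Berg et al., 1984, Chapter 6). Let $\rho_z$ be such a measure for $L_z$.

*Decay.* Moderate growth gives $w_i(z)\le W_{|z|+i}\le D^{i+1}(2i)!$, with $D$ depending on $z$. We have $s^j=\sum_iS(j,i)(s)_i$, where the Stirling numbers satisfy $S(j,i)\le\binom ji i^{j-i}$. Since $(2i)!\,i^{j-i}\le(2j)!$, it follows that

$$\int s^j\,d\rho_z\le D(1+D)^j(2j)!.$$

Hence $\int\cosh(\varepsilon\sqrt s)\,d\rho_z<\infty$ for small $\varepsilon>0$. The integrability hypothesis of Lemma 9 therefore holds for $\rho_z$, its polynomial multiples and its translates. In particular, $\rho_z$ is unique.

*Integrality.* By (6) and Lemma 9, each $(s)_j\,d\rho_z$ is a positive measure. For $j\ge2$, the polynomial $(s)_j$ is negative on $(j-2,j-1)$. Thus $\rho_z$ is concentrated on the integers.

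*Assembly.* By (5) and Lemma 9, the measure $(s)_j\,d\rho_z$ is the sum of the translates by $j$ of the measures $\rho_x$ with $x\in E_j(z)$. Comparing masses at $j$ gives

$$j!\,\rho_z(\{j\})=\sum_{x\in E_j(z)}\rho_x(\{0\}).$$

Put $\mu(Z)=\rho_Z(\{0\})/|\mathrm{Aut}\,Z|$. By (4),

$$\rho_z(\{j\})=\sum_{|Z|=|z|+j}\mu(Z)\,e(z,Z).\tag{7}$$

The total mass of $\rho_z$ is $w(z)$, so summing over $j$ proves (2).

Finally, let $\mu$ be any solution of (2). By (3), the measure defined by the right side of (7) represents $L_z$, and hence equals $\rho_z$. Its mass at zero determines $\mu(z)$. This completes the proof of Theorem 6. ■

## 4. Critical temperatures

Since Theorem 6 is an equivalence, it can locate the exact point at which positive definiteness is lost. We now drop the normalization $\tau=1$.

### 4.1. Threshold theorem

Assume that $w>0$ and $W_n\le C^{n+1}n!$. The *extension series*

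$$G_z(u)=\sum_{j\ge0}w_j(z)\frac{u^j}{j!}$$

converges for $|u|<1/C$. Let $\tau^*\in[0,\infty]$ be the supremum of those $T>0$ for which every $G_z$ continues analytically along $(-T,0]$ and has no zero there. If there is no such $T$, put $\tau^*=0$.

**Theorem 11** *Let $w>0$ and $W_n\le C^{n+1}n!$, and let $\lambda$ be non-degenerate. Then $K$ is positive definite if and only if $\tau\le\tau^*$.*

**Proof** If $K$ is positive definite, (2), (3) and the binomial theorem give, for $u\ge0$,

$$G_z(u)=\tau^{-|z|}\sum_Z\mu(Z)\,e(z,Z)\,(1+u/\tau)^{|Z|-|z|}.\tag{8}$$

The right side is a nonzero power series in $1+u/\tau$ with nonnegative coefficients and radius of convergence greater than one. It continues $G_z$ to a positive function on $(-\tau,0]$. Hence $\tau\le\tau^*$.

Conversely, let $0<T<\tau\le\tau^*$. The identity $G_z^{(j)}=\sum_{x\in E_j(z)}G_x$ holds near zero and persists under continuation. Thus all derivatives of $G_z$ are nonnegative on $(-\tau,1/C)$. By Bernstein's theorem on absolutely monotone functions (Widder, 1941, Chapter IV), $G_z$ equals its Taylor series about $-T$ throughout $[-T,1/C)$. Evaluating at zero and using (4), we get

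$$T^{|z|}w(z)=\sum_Z\frac{T^{|Z|}G_Z(-T)}{|\mathrm{Aut}\,Z|}\,e(z,Z).$$

This is (2) for the weight $(T/\tau)^{|z|}w(z)$. The corresponding kernels are positive definite, and they converge to $K$ as $T\to\tau$. ■

Formula (8) also gives a simple obstruction.

**Corollary 12** *Suppose that $\mathcal C$ has at most $C^n$ isomorphism classes of size $n$, and that its structures have no nontrivial automorphisms. If the kernel with $w\equiv1$ is positive definite for some non-degenerate $\lambda$, then $|E_1(z)|=O(|z|+1)$.*

**Proof** Let $n=|z|$. An embedding is determined by its image, so (4) gives $w_j(z)/j!\le(2C)^{n+j}$. Hence $G_z(1/(4C))\le2(2C)^n$. The numbers $\tau^{-n}\mu(Z)e(z,Z)$ form a probability distribution, under which $|Z|-n$ has mean $\tau|E_1(z)|$ by (3). Jensen's inequality in (8) yields

$$\Big(1+\frac1{4C\tau}\Big)^{\tau|E_1(z)|}\le2(2C)^n.\qquad■$$

For example, the increasing permutation of length $n$ has $(n+1)^2$ one-point extensions among the $321$-avoiding permutations. Among ordered forests, $n$ isolated nodes can receive a new parent over any of $\binom{n+1}2$ intervals. Both classes are counted by the Catalan numbers. For both, $K_\gamma$ is therefore indefinite at every temperature when $|\Sigma|\ge2$.

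### 4.2. Examples

In the first two groups of examples, $w\equiv1$ and $\lambda$ is non-degenerate.

#### 4.2.1. Cyclic strings, phylogenetic trees and permutations

Suppose that $|E_1(z)|$ depends only on $n=|z|$. Then $w_j(z)=W_{n+j}/W_n$, so $G_z=G_\emptyset^{(n)}/W_n$. Theorem 11 gives the following values.

| Class | $W_n$ for $n\ge1$ | $G_\emptyset(u)$ | $\tau^*$ |
|---|---|---|---|
| Strings | $n!$ | $1/(1-u)$ | $\infty$ |
| Cyclic strings | $(n-1)!$ | $1-\log(1-u)$ | $e-1$ |
| Rooted binary phylogenetic trees, with leaves as points | $(2n-3)!!$ | $2-\sqrt{1-2u}$ | $3/2$ |

In each case the derivatives of $G_\emptyset$ are positive on the negative axis, so only the empty structure can contribute a zero. Since $\tau^*\ge1$, the kernel $K_\gamma$ is positive definite at every temperature. The first row is Shin's result.

We can also solve (2) directly when, in addition, $W_n=\mathbb E S^n$ for a random variable $S\ge0$. Draw $N$ from the Poisson distribution with mean $\tau S$, and take a uniformly random structure $Z$ on $N$ points. Its restrictions are uniform, so

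$$\mathbb E\,e(z,Z)=\mathbb E(N)_n/W_n=\tau^n.$$

For permutations, viewed as pairs of linear orders, $W_n=(n!)^2$ and $S$ is a product of two independent standard exponential variables. For the class of all graphs, $W_n=2^{\binom n2}$ and $S$ is log-normal. Both kernels are positive definite for every $\tau>0$.

#### 4.2.2. Strings with blocks of bounded length

Consider strings divided into consecutive nonempty blocks of at most $m$ letters, where $m\ge2$. If $z$ has block lengths $b_1,\dots,b_k$, an extension enlarges these blocks and inserts new ones in the $k+1$ gaps. Thus

$$G_z(u)=(1-u-\dots-u^m)^{-(k+1)}\prod_{i=1}^k\ \sum_{j=0}^{m-b_i}\binom{b_i+j}{j}u^j.$$

On $(-1/m,0]$ the first factor is positive. So is each sum, because its terms alternate and decrease in absolute value. For $b_i=m-1$ the sum is $1+mu$. Hence $\tau^*=1/m$. Over an infinite alphabet, $K_\gamma$ is positive definite exactly when $\gamma\ge\log m$.

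#### 4.2.3. Time warping and arbitrary evaluations

Time warping pads a sequence by repeating values. To include this, let each structure $z$ have a set $\Lambda(z)$ of labelings, and let embeddings $f$ induce maps $f_*$ of labelings, compatibly with composition and identities. The next result shows that, once a rapidly converging covering is known, its evaluation decides the question. No product form is needed.

**Proposition 13** *Suppose that the structures have no nontrivial automorphisms, and that*

$$K((x,a),(y,b))=\sum_{Z\in\mathcal Z}\ \sum_{f:x\to Z,\ g:y\to Z}\overline\kappa_Z(f_*a,g_*b)$$

*for real symmetric kernels $\overline\kappa_Z$ on $\Lambda(Z)$. Suppose that each such sum remains absolutely convergent when its terms are multiplied by $e^{\varepsilon\sqrt{|Z|}}$, for some $\varepsilon>0$. Then $K$ is positive definite if and only if every $\overline\kappa_Z$ is.*

**Proof** Sufficiency holds because the term for each $Z$ is a positive definite kernel. For necessity, fix $z\in\mathcal Z$, finitely many $a_l\in\Lambda(z)$ and real numbers $c_l$. Put

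$$m(s)=\sum_{|Z|=|z|+s}\ \sum_{f,g:z\to Z}\ \sum_{l,l'}c_lc_{l'}\,\overline\kappa_Z(f_*a_l,g_*a_{l'}).$$

Let $\xi_j=\sum_lc_l\sum_{x\in E_j(z)}(x,\iota_*a_l)$, where $\iota:z\to x$ is the inclusion. The count behind (3) gives $K(\xi_i,\xi_j)=\sum_s(s)_i(s)_j\,m(s)$. By Lemma 9, $m(0)=\sum c_lc_{l'}\overline\kappa_z(a_l,a_{l'})$ is nonnegative. ■

For time series, take the linear order of the $n$ boundaries between $n+1$ values, let $\Lambda=\Sigma^{n+1}$, and let $f_*$ repeat values. Alignments are then warping paths. For the global alignment kernel with a symmetric local kernel $k\ge0$, Shin's covering has $\overline\kappa=\prod k/(1+k)$ and converges geometrically. Proposition 13 thus contains the necessity of the condition on $k/(1+k)$, which is due to Tanaka (2026).

## 5. Classes of graphs

Let $\mathcal C$ be a class of simple graphs closed under induced subgraphs. Recall that the common supergraph in an alignment must itself belong to $\mathcal C$. For $0\le r\le\infty$, let $\mathcal K_r$ be the class of disjoint unions of cliques with at most $r$ vertices each.

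**Theorem 14** *Let $\mathcal C$ be a hereditary class of graphs closed under disjoint union, and let $|\Sigma|\ge4$. The following conditions are equivalent.*

1. *The kernel with $w\equiv1$ is positive definite for some $\lambda$ with $\tau>0$ and $\dim H\ge4$.*
2. *$K_\gamma$ is positive definite for every $\gamma>0$.*
3. *$\mathcal C$ is the class of all graphs or one of the classes $\mathcal K_r$.*

In particular, over such an alphabet, alignment within forests, planar graphs, bipartite graphs or graphs of maximum degree at most $\Delta$, for $\Delta\ge2$, gives an indefinite kernel at every temperature.

### 5.1. 3 implies 2, and 2 implies 1

The second implication is immediate, and the class of all graphs was treated in Section 4.2.1.

For $\mathcal K_r$, let $D$ be the number of fixed points of a uniform permutation of $r$ elements, or a Poisson variable with mean one if $r=\infty$. Then $D\le r$, and $\mathbb E(D)_b=1$ for $b\le r$. Let $Z$ be the disjoint union of $N$ cliques whose sizes are independent copies of $D$, where $N$ is an independent Poisson variable with mean one. If $z$ has cliques of sizes $b_1,\dots,b_k$, then

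$$\mathbb E\,e(z,Z)=\mathbb E(N)_k\prod_i\mathbb E(D)_{b_i}=1.$$

Thinning solves (2) for every $\tau\le1$, so $K_\gamma$ is positive definite.

### 5.2. 1 implies 3

Normalize as in Section 3, so that $w(z)=\tau^{|z|}$, and write $A=\tau^{-|z|}A_z$. An alignment over $z$ with $j$ vertices outside $z$ contributes $\tau^j$ to $A$. By Lemma 10, $A$ is positive semidefinite on the combinations that are invariant for a given coloring of $z$ with at most three colors.

Call an alignment over $z$ *disjoint* if it matches no new vertex of one extension with a new vertex of the other. We use three facts.

- New vertices can be matched only if they have the same neighbors in $z$.
- For extensions by at most $k$ vertices, $A(x,y)$ is bounded in terms of $k$ and $\tau$ alone.
- If $\xi$ is an invariant average of $k$-vertex extensions, then $A(z,z)=1$ and $A(z,\xi)=\tau^k$, so
$$A(\xi,\xi)-\tau^{2k}=A(\xi-\tau^kz,\ \xi-\tau^kz)\ge0.\tag{9}$$

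A vertex set is *homogeneous* if it is a clique or an independent set. These are its two possible *types*.

**Lemma 15** *Suppose that, for every $n$, some graph in $\mathcal C$ has a homogeneous set and a further vertex with at least $n$ neighbors and $n$ non-neighbors in that set. Then $\mathcal C$ contains all graphs.*

**Proof** We use partitions familiar from the enumeration of hereditary classes (Bollobás and Thomason, 1997). A *pattern* is a sequence $\pi=(\pi_1,\dots,\pi_r)$ of types. A *$\pi$-graph* is a graph partitioned into $r$ possibly empty homogeneous sets of these types. Call $\pi$ *full* if $\mathcal C$ contains all $\pi$-graphs. Every graph on $r$ vertices is a $\pi$-graph, so it suffices to find arbitrarily long full patterns.

*A full pattern of length two.* One type $\pi_1$ occurs in the hypothesis for all $n$. Let $z_n$ be the homogeneous graph of this type on $n$ vertices. Call a graph $U$ *free* if, for every $n$, every way of adding edges between $U$ and $z_n$ gives a graph in $\mathcal C$. A single vertex is free, and so is every induced subgraph of a free graph.

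Let $U$ be free with $k$ vertices, and suppose that no graph on $2k$ vertices is free. Then there is $m\ge1$ such that every graph on $2k$ vertices has an attachment to $z_m$ that is outside $\mathcal C$. Let $\xi$ be the average of the $2^{kn}$ extensions of $z_n$ by $U$, and draw two of them independently. With probability $1-o(1)$ as $n\to\infty$, each subset of the $2k$ new vertices is the set of new neighbors of at least $m$ vertices of $z_n$. In that event, any alignment over $z_n$ is disjoint and contains a forbidden attachment, so none exists. Hence $A(\xi,\xi)=o(1)$, contradicting (9).

There are therefore arbitrarily large free graphs. By Ramsey's theorem, all homogeneous graphs of some type $\pi_2$ are free. The pattern $(\pi_1,\pi_2)$ is full.

*Lengthening a full pattern.* Let $\pi$ be full, with $r\ge2$. Suppose that some $(\pi_1,\pi_1,\pi_2,\dots,\pi_r)$-graph $F$ is outside $\mathcal C$. By enlarging $F$, we may assume that its parts $F_0,F_1,\dots,F_r$ all have $k$ vertices.

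Let $z$ be a random $\pi$-graph with parts $V_1,\dots,V_r$ of size $n$, whose edges between parts are decided by independent fair coins. For $i=1,2$, let $\xi_i$ be the average of all extensions that enlarge $V_i$ by $k$ vertices, keeping its type, with arbitrary edges to the other parts. These averages are invariant when $V_1$, $V_2$ and the rest receive three different colors.

For a term of $\xi_1$ and a term of $\xi_2$, all $2^{k^2}$ ways of joining the new vertices give $\pi$-graphs. For two independently drawn terms of the same $\xi_i$, the new vertices have distinct neighborhoods with probability $1-o(1)$. Consequently

$$A(\xi_1,\xi_2)\ge\tau^{2k}2^{k^2},\qquad A(\xi_i,\xi_i)\le\tau^{2k}2^{k^2}+o(1).$$

We improve the second bound for $i=1$. Draw two terms of $\xi_1$, and let their new vertices play the roles of $F_0$ and $F_1$. Select $\lfloor n/k\rfloor$ disjoint blocks of size $k$ in each of $V_2,\dots,V_r$. With a fixed positive probability, the $l$-th blocks and the new vertices reproduce $F$, apart from the undecided edges between $F_0$ and $F_1$. These events are independent for different $l$. If one occurs, one of the $2^{k^2}$ ways of joining the new vertices is forbidden. Averaging over $z$, we obtain

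$$\mathbb E\,A(\xi_1,\xi_1)\le\tau^{2k}(2^{k^2}-1)+o(1).$$

Hence $\mathbb E\,A(\xi_1-\xi_2,\xi_1-\xi_2)\le-\tau^{2k}+o(1)$, a contradiction. The longer pattern is therefore full. ■

**Lemma 16** *Let the vertices of $F\in\mathcal C$ be partitioned into $B$, $U$ and $J$. Suppose that $J$ is independent and has no neighbors in $B$, and that each vertex of $U$ has a neighbor in $J$. Suppose also that $B$ has a coloring with at most two colors such that each color-preserving automorphism of $F[B]$ fixes every vertex with a neighbor in $U$. Then $\mathcal C$ contains a graph obtained by gluing two copies of $F$ along $B$ and possibly adding edges between the two copies of $U$.*

**Proof** Let $z$ consist of $F[B]$ and $n$ isolated vertices of a third color. Each injection of $J$ into these $n$ vertices defines an extension of $z$ by $U$, which lies in $\mathcal C$ by closure under disjoint union. The average of these extensions is invariant. Two random injections have disjoint images with probability $1-o(1)$. By (9), for large $n$ some pair with disjoint images has an alignment over $z$. This alignment is disjoint, since the two copies of $U$ have different neighbors. Deleting the unused isolated vertices gives the required graph. ■

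The lemma can be iterated with the same $B$, doubling $U$ and $J$ each time.

If $\mathcal C$ does not contain the path on three vertices, its graphs are disjoint unions of cliques, and $\mathcal C=\mathcal K_r$ for some $r$. Suppose then that $\mathcal C$ contains this path but not all graphs. We derive a contradiction.

A star $K_{1,n}$ together with $n$ isolated vertices has the form required in Lemma 15. Hence there is a largest $d\ge2$ with $K_{1,d}\in\mathcal C$. Call a vertex of degree one a *leaf*. By the maximality of $d$:

(∗) If a vertex is adjacent to $d-1$ leaves, its other neighbors form a clique.

Apply Lemma 16 repeatedly to $K_{1,d}$, with $B$ one leaf, $U$ the center and $J$ the other leaves. The vertex of $B$ acquires arbitrarily many neighbors, each with $d-1$ leaves of its own, and no $d+1$ of these neighbors are independent. By Ramsey's theorem, $\mathcal C$ contains for every $m$ the graph $Q_m$ formed by an $m$-clique with $d-1$ leaves at each vertex.

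**The case $d\ge3$.** Let $u,s,s'$ be the clique of $Q_3$, and let $v$ be a leaf at $s$. Let $B$ consist of $u$, its leaves and $v$. Let $U=\{s,s'\}$, and let $J$ be the remaining leaves. Give $u$ and $v$ one color, and the leaves of $u$ another. Since $d\ge3$, the vertex $s$ has a neighbor in $J$, and Lemma 16 applies repeatedly. All copies of $s$ and $s'$ are adjacent to $u$, so they form a clique by (∗). The vertex $v$ is adjacent to exactly half of this clique. Lemma 15 gives a contradiction.

**The case $d=2$.** Now $\mathcal C$ excludes the claw $K_{1,3}$ and contains $Q_2$, the path on four vertices. We proceed in three steps.

*Step 1. Let $uv$ be an edge of $F\in\mathcal C$. Add a vertex $s$ adjacent to $u$ but not to $v$, and a new leaf at $s$. Exactly one choice of the remaining neighbors of $s$ in $F$ gives a graph in $\mathcal C$.*

Let $z$ consist of the edge $uv$ and $n$ isolated vertices, with separate colors for $u$, for $v$ and for the rest. Let $x_i$ add a vertex adjacent to $u$ and to the $i$-th isolated vertex, and let $\xi$ be the average of the $x_i$. For $i\ne j$, the new vertices of $x_i$ and $x_j$ must be adjacent in any alignment, since otherwise there is a claw at $u$. Thus $A(x_i,x_j)\le\tau^2$, and (9) gives $A(\xi-\tau z,\xi-\tau z)=O(1/n)$.

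Let $y$ be $F$ together with the $n$ isolated vertices. It is an invariant extension by $k=|F|-2$ vertices. The Cauchy–Schwarz inequality gives $A(\xi,y)\to\tau^{k+1}$. On the other hand, for every $n$, $A(\xi,y)$ is $\tau^{k+1}$ times the number of admissible choices. This number is therefore one.

If $u$ is a leaf of $F$, then (∗) shows that $u$ is the only neighbor of $s$ in $F$. Hence a new leaf can be attached to any leaf without leaving $\mathcal C$.

*Step 2. $\mathcal C$ excludes the diamond, that is, $K_4$ minus an edge.*

Prolong one leaf of $Q_3$ and delete the other two. This shows that, when $F$ is a triangle, the unique choice in Step 1 makes $s$ adjacent to $u$ alone. Now let $F$ be a diamond on $u,u',v,v'$ with missing edge $vv'$, and apply Step 1 to $uv$. The triangle $uvu'$ shows that $s$ is not adjacent to $u'$. The triangle $uu'v'$ then shows that $s$ is not adjacent to $v'$. Thus $u$ is the center of a claw with leaves $v,v',s$, which is impossible.

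*Step 3. The contradiction.*

Let $z$ be the disjoint union of an $m$-clique, where $m\ge2$, and an edge $pp'$. Use separate colors for the clique, for $p$ and for $p'$. Let $x_i$ add a vertex adjacent to $p$ and to the $i$-th clique vertex. Let $y$ add a vertex adjacent to $p$ and to the whole clique. Each of these graphs is a clique with a pendant path, and so belongs to $\mathcal C$ by prolonging a leaf of $Q_m$ or $Q_{m+1}$.

In an alignment over $z$, two distinct new vertices must be adjacent, since otherwise there is a claw at $p$. For $x_i$ and $y$ this creates a diamond. Therefore

$$A(x_i,x_j)\le\tau^2+\tau\delta_{i,j},\qquad A(y,y)\le\tau^2+\tau,\qquad A(x_i,y)=0.$$

The invariant combination $\xi=\frac1m\sum_ix_i-\tau z$ satisfies $A(\xi,\xi)\le\tau/m$ and $A(\xi,y)=-\tau^2$. The Cauchy–Schwarz inequality gives $\tau^4\le\tau(\tau^2+\tau)/m$, which fails for large $m$. This proves Theorem 14. ■

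## 6. Conclusion

For non-degenerate local kernels and weights of moderate growth, padding accounts for every positive definite alignment kernel. Designing such a kernel amounts to choosing a random finite structure. Beyond moderate growth, Theorem 7 provides positive definite kernels that padding cannot resolve, while Theorem 14 shows that soft minimum kernels over at least four letters on hereditary graph classes closed under disjoint union are not among them. We leave open the classification of graph classes that are not closed under disjoint union, and whether Theorem 14 holds over two or three letters.

## Appendix A. A proof of Theorem 7

Positive definite multisequences need not be moment sequences (Berg et al., 1984, Chapter 6). We construct examples with the additional properties we need, using Horn's copositive matrix (Hall and Newman, 1963).

Consider finite sets whose points have one of five sorts, indexed modulo $5$. Such a set has a *content* $a\in\mathbb Z_{\ge0}^5$, and a weight is a function $w(a)$. Write $|a|=\sum_ia_i$, and let $\epsilon_i$ be the unit vectors.

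**A sufficient condition for positive definiteness.** Suppose that

$$[w(c+a+b)]_{a,b}\ \text{ is positive semidefinite for every } c.\tag{10}$$

An alignment is a sort-preserving partial matching. Let $c$ be its content, and let $a$ and $b$ be the contents of the unmatched parts. List the matched pairs in all $|c|!$ orders and divide by $|c|!$. This expresses $K$ as a sum over pairs of tuples of distinct points having the same sequence of sorts, which is a transitive system. The summand is the product of $w(c+a+b)/|c|!$, the values of $\lambda$ on the matched pairs, and one gap factor from each side. It is positive definite by (10) and the Schur product theorem. By Theorem 1, so is $K$.

**An obstruction to padding.** Let $P_{ij}=-1$ if $i-j=\pm1$, and $P_{ij}=1$ otherwise. For every content $N$,

$$N^{\mathsf T}PN=\Big(\sum_iN_i\Big)^2-4\sum_iN_iN_{i+1}\ge0.$$

This is Mantel's bound for triangle-free graphs, applied to a blow-up of the $5$-cycle. Summing against a solution $\mu$ of (2) gives

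$$\tau\sum_{i,j}P_{ij}\,w(\epsilon_i+\epsilon_j)+\sum_iw(\epsilon_i)\ge0.\tag{11}$$

It therefore suffices to satisfy (10) and violate (11). Let $B$ have entries $7$ on the diagonal, $4$ where $i-j=\pm1$, and $0$ elsewhere. Its eigenvalues $7+8\cos(2\pi k/5)$ are positive. Moreover, $\sum P_{ij}B_{ij}=-5$ and $\sum P_{ij}=5$.

**Proof of (a).** The numbers $m_n=\Gamma(\theta(n+1))$ are the moments of $\theta^{-1}\exp(-s^{1/\theta})\,ds$ on $(0,\infty)$. Since $\theta>2$, multiplying this density by $1+\sin(s^{1/\theta}\tan(\pi/\theta))$ leaves all moments unchanged, as in Stieltjes' classical example. Hence both $(m_n)$ and $(m_{n+1})$ are indeterminate moment sequences. Berg et al. (2002) proved that the smallest eigenvalues of the finite Hankel matrices of an indeterminate sequence are bounded below by a positive constant.

Put $w^{(1)}(a)=R^{|a|-5/2}\prod_im_{a_i}$. This is a moment sequence on the nonnegative orthant, so it satisfies (10). Taking tensor products of Hankel matrices, we find $\delta>0$, independent of $R$, such that for $|c|\le1$ and finitely supported $p$,

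$$\sum_{a,b}p_ap_b\,w^{(1)}(c+a+b)\ge\delta\sum_aR^{2|a|+|c|-5/2}p_a^2.\tag{12}$$

Let $\eta=\min(\tau,1)/2$. Define $w^{(0)}(0)=1$, $w^{(0)}(\epsilon_i)=\eta$ and $w^{(0)}(\epsilon_i+\epsilon_j)=B_{ij}$, and let $w^{(0)}$ vanish elsewhere. We check (10) for $w=w^{(0)}+w^{(1)}$ and large $R$.

- For $c=0$, the quadratic form of $w^{(0)}$ has two parts. The first is a form in $p_0,p_{\epsilon_1},\dots,p_{\epsilon_5}$, which is strictly positive because $[B_{ij}-\eta^2]$ has positive eigenvalues. The second is $2p_0\sum_{|a|=2}w^{(0)}(a)p_a$. It is absorbed by the first together with the term $\delta R^{3/2}\sum_{|a|=2}p_a^2$ in (12).
- For $c=\epsilon_i$, the form is $\eta p_0^2+2p_0\sum_jB_{ij}p_{\epsilon_j}$. It becomes nonnegative after adding the term $\delta R^{1/2}\sum_jp_{\epsilon_j}^2$ in (12).
- For $|c|\ge2$, the form is $w^{(0)}(c)p_0^2\ge0$.

The left side of (11) is $-5\tau+5\eta+O(R^{-1/2})$, which is negative for large $R$. Finally, there are $5^n$ structures on $n$ points and $\prod_ia_i!\le n!$, so Stirling's formula gives $W_n\le C^{n+1}(n!)^\theta$.

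**Proof of (b).** Enrich the five-sorted sets by giving each subset of content $b$, with $|b|\ge2$, one of $r_b$ colors. A given sorted set of content $a$ then carries

$$v(a)=\prod_{b\le a,\ |b|\ge2}r_b^{\prod_i\binom{a_i}{b_i}}$$

structures. An alignment is an isomorphism between substructures, together with colors for the subsets that lie in neither object. With $a,b,c$ as before, these colors can be chosen in

$$\frac{v(c+a+b)\,v(c)}{v(c+a)\,v(c+b)}$$

ways. Pairs of tuples inducing the same structure form a transitive system. The argument above therefore shows that the unweighted kernel is positive definite if $v$ satisfies (10). Also, summing (2) over the structures on a sorted set shows that resolvability by padding implies (11) for $v$.

Choose an integer $R>1+1/\tau$ and set $r_{\epsilon_i+\epsilon_j}=RB_{ij}+1$. Since $v(\epsilon_i)=1$, the left side of (11) is $5\tau(1-R)+5<0$. The matrices

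$$[v(c+a+b)]_{|a|,|b|\le l}\tag{13}$$

have positive eigenvalues whenever $|c|+2l\le2$. Indeed, the only one of order greater than one has Schur complement $RB$.

For $n=3,4,\dots$ in turn, choose the integers $r_a$ with $|a|=n$ so that $v(a)=R_n\prod_ia_i!$. This is possible for every sufficiently divisible integer $R_n$. When $|c|+2l=n$, only the block $|a|=|b|=l$ of (13) depends on $R_n$. That block is $R_n$ times a Gram matrix of distinct monomials for a positive density on the orthant, so it has positive eigenvalues. The complementary diagonal block has positive eigenvalues by induction. For large $R_n$, each of these finitely many matrices (13) therefore has positive eigenvalues. Hence $v$ satisfies (10). ■

## References

Yu. M. Berezansky, Yu. G. Kondratiev, T. Kuna, and E. Lytvynov. On a spectral representation for correlation measures in configuration space analysis. *Methods Funct. Anal. Topology*, 5(4):87–100, 1999. arXiv:math/0608343.

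C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups.* Springer, 1984.

C. Berg, Y. Chen, and M. E. H. Ismail. Small eigenvalues of large Hankel matrices: the indeterminate case. *Math. Scand.*, 91:67–81, 2002.

B. Bollobás and A. Thomason. Hereditary and monotone properties of graphs. In *The Mathematics of Paul Erdős II*, pages 70–78. Springer, 1997.

M. Cuturi, J.-P. Vert, O. Birkenes, and T. Matsui. A kernel for time series based on global alignments. In *ICASSP 2007*, 2007.

M. Hall and M. Newman. Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.*, 59:329–339, 1963.

D. Haussler. Convolution kernels on discrete structures. Technical Report UCSC-CRL-99-10, 1999.

L. Lovász and B. Szegedy. Limits of dense graph sequences. *J. Combin. Theory Ser. B*, 96:933–957, 2006.

A. Razborov. Flag algebras. *J. Symbolic Logic*, 72:1239–1282, 2007.

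W. Sawin and M. M. Wood. The moment problem for random objects in a category. arXiv:2210.06279, 2022.

A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 118:1151–1261, 2005.

K. Shin. Mapping kernels defined over countably infinite mapping systems and their application. In *ACML 2011*, PMLR 20:367–382, 2011.

K. Shin. Alignment kernels based on a generalization of alignments. *IEICE Trans. Inf. Syst.*, E97-D(1):1–10, 2014.

K. Shin and T. Kuboyama. A generalization of Haussler's convolution kernel: mapping kernel. In *ICML 2008*, 2008.

Tanaka, 2026. Result cited as reported in Section 8 of *Better than a perfect match? When soft-DTW divergences reward distortion*, arXiv:2612.28056.

D. V. Widder. *The Laplace Transform.* Princeton University Press, 1941.
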